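\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\setlist{noitemsep,topsep=2pt}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\BPC}{\bar P_{\mathrm C}}
\newcommand{\BPMI}{\bar P_{\mathrm{MI}}}
\newcommand{\BPMR}{\bar P_{\mathrm{MR}}}

\title{Maximal Metropolis--Hastings Couplings\\ from Uniform Points Under a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
O'Leary, Wang, and Jacob showed that a modified acceptance step turns any coupling of Metropolis--Hastings proposals into a coupling of the transitions, which is maximal whenever the proposal coupling is. This paper gives a simpler proof. Once each proposal is given a random height under the graph of its density, the modified acceptance step becomes the ordinary one. Validity is then automatic, and maximality comes from the fact that one region contains another. The argument also yields a stronger conclusion: for every proposal coupling, the transitions fall short of the maximal meeting probability by no more than the proposals do.
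\end{abstract}

\section{Introduction}

Pairs of Markov chains that meet exactly are used to diagnose convergence \citep{Johnson1998,Biswas2019} and to remove the bias of Monte Carlo averages \citep{Jacob2020}. For the Metropolis--Hastings (MH) algorithm, the usual construction couples the proposals maximally and then tests both against a fresh common uniform variable. In general this does not give the largest possible chance of meeting in one step.

\citet{OWJ2020} found three implementable couplings that do. Their main result, Proposition~1 of that paper, concerns a coupling $\BPC$ that starts from an arbitrary proposal coupling and uses different acceptance probabilities according to whether the proposals agree. Two further couplings, $\BPMI$ and $\BPMR$, are verified by separate calculations in their appendix. \citet{OW2021} went on to characterize all couplings of MH kernels, and the maximal ones among them. We know of no earlier proof for $\BPC$ that is simpler than the original.

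Our proof represents a draw from a density as a uniform point under its graph. This device is classical in rejection sampling \citep[chap.~II.3]{Devroye1986}, slice sampling \citep{Neal2003}, and coupling \citep{Wilson2000}. \citet[Figure~4]{OWJ2020} themselves use the regions under the transition densities to motivate $\BPMI$ and $\BPMR$. \citet{Phan2026} also couple MH chains on an enlarged space, that of proposals and acceptance indicators, by a Poisson matching method that is generally not maximal. Our contribution is to observe that under the graphs of the \emph{proposal} densities, $\BPC$ consists of two ordinary MH steps, and to base the proof on this fact.

Section~\ref{sec:setting} gives the setting and defines $\BPC$. Section~\ref{sec:max} contains the proof. Section~\ref{sec:examples} turns it into short algorithms, and Section~\ref{sec:discussion} comments on its scope. The appendix treats $\BPMI$ and $\BPMR$ together by the same method.

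\section{Metropolis--Hastings Couplings}
\label{sec:setting}

\subsection{Setting and Definitions}

Let $\calX$ be a Polish space with its Borel $\sigma$-algebra and a $\sigma$-finite base measure $\lambda$. Each proposal distribution $Q(x,\cdot)$ is non-atomic and has a density $q_x$. A step of the kernel $P$ draws $x'\sim Q(x,\cdot)$ and an independent $U\sim\Unif$, uniform on $(0,1)$. It moves to $x'$ if $U\le a(x,x')$ and otherwise stays at $x$. The measurable function $a:\calX^2\to[0,1]$ is arbitrary, so the MH and Barker rules are both covered. We put $f_x(z)=q_x(z)a(x,z)$, and write $s\wedge t=\min(s,t)$ and $s^+=\max(s,0)$.

The current states $x$ and $y$ are fixed throughout. The total variation distances between the proposals and between the transitions are
\[
d_Q=\sup_A\{Q(x,A)-Q(y,A)\},\qquad d_P=\sup_A\{P(x,A)-P(y,A)\}.
\]
A pair $(X,Y)$ is a coupling of $P(x,\cdot)$ and $P(y,\cdot)$ if these are its marginal laws. Since $\P(X\in A)-\P(Y\in A)\le\P(X\ne Y)$, every such pair obeys the coupling inequality $\P(X\ne Y)\ge d_P$. It is \emph{maximal} if equality holds. Likewise, a coupling $(x',y')$ of the proposals is maximal if $\P(x'\ne y')=d_Q$.

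\subsection{Status Quo: the Conditional Coupling $\BPC$}

Let $(x',y')$ follow any coupling $\bar Q$ of $Q(x,\cdot)$ and $Q(y,\cdot)$. The measure $A\mapsto\P(x'=y'\in A)$ is bounded by both marginals, so by the Radon--Nikodym theorem it has a density $m\le q_x\wedge q_y$. Define
\[
b_x=1\wedge\frac{f_x}{m},\qquad c_x=\frac{(f_x-m)^+}{q_x-m},
\]
and similarly $b_y$ and $c_y$. Algorithm~\ref{alg:pc} defines $\BPC$. With probability one it never meets a zero denominator, because $x'$ has density $m$ on the event $\{x'=y'\}$ and density $q_x-m$ on its complement, and similarly for $y'$.

\begin{algorithm}[ht]
\caption{Draw $(X,Y)\sim\BPC((x,y),\cdot)$}\label{alg:pc}
\begin{enumerate}
\item Draw $(x',y')\sim\bar Q$
\item If $x'=y'$, draw $U=V\sim\Unif$. Accept $x'$ if $U\le b_x(x')$ and $y'$ if $V\le b_y(y')$
\item Else draw $U,V\sim\Unif$ with any joint law, which may depend on $(x',y')$. Accept $x'$ if $U\le c_x(x')$ and $y'$ if $V\le c_y(y')$
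\item Return $(X,Y)$, where each chain moves to its proposal if accepted and otherwise stays put
\end{enumerate}
\end{algorithm}

This is Algorithm~5 of \citet{OWJ2020}, with the Bernoulli acceptance indicators written in terms of uniforms. Step~2 is the maximal coupling of the indicators. Step~3 allows every coupling of them: given an indicator with mean $c$, draw its uniform from $(0,c)$ if it equals one and from $(c,1)$ otherwise.

\section{Maximal Couplings}
\label{sec:max}

\subsection{Transitions from Uniform Points}

Measure area $|\cdot|$ on $\calX\times\R$ by the product of $\lambda$ and Lebesgue measure, and consider the regions
\[
F_x=\{(z,h):0<h\le f_x(z)\}\ \subset\ G_x=\{(z,h):0<h\le q_x(z)\}.
\]
Then $|G_x|=1$. A uniform point $\xi$ of $G_x$ has the form $(x',Uq_x(x'))$ with $x'\sim Q(x,\cdot)$ and an independent $U\sim\Unif$, and it lies in $F_x$ exactly when $U\le a(x,x')$. The definition of $P$ therefore says that uniform points $\xi=(x',H)$ of $G_x$ and $\eta=(y',K)$ of $G_y$ give draws from $P(x,\cdot)$ and $P(y,\cdot)$ through the rule
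\begin{equation}\label{eq:rule}
X=\begin{cases}x'&\text{if }\xi\in F_x,\\ x&\text{otherwise,}\end{cases}
\qquad
Y=\begin{cases}y'&\text{if }\eta\in F_y,\\ y&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:gap}
Whatever the joint law of the uniform points $\xi$ and $\eta$,
\[
\P(X\ne Y)-d_P\ \le\ \P(\xi\ne\eta)-d_Q .
\]
\end{lemma}

\begin{proof}
This is clear if $x=y$, so let $x\ne y$ and put $C=F_x\cap F_y$. The chains meet whenever $\xi=\eta\in C$. Since $C\subset G_y$, and since $\xi\notin G_y$ forces $\xi\ne\eta$,
\[
\P(X\ne Y)-\P(\xi\notin C)\ \le\ \P(\xi\in G_y,\ \xi\ne\eta)\ =\ \P(\xi\ne\eta)-\P(\xi\notin G_y).
\]
It remains to bound the two subtracted terms. As $Q(x,A)$ and $Q(y,A)$ are the areas of $G_x$ and $G_y$ above $A$, we have $d_Q\le|G_x\setminus G_y|=\P(\xi\notin G_y)$. Next let $S$ be the set $\{f_x>f_y\}$ with $x$ added and $y$ removed. These two points carry no proposal mass, and the events $X\notin S$ and $Y\in S$ each require an acceptance, so
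\begin{equation}\label{eq:test}
\P(\xi\notin C)=1-\int_{S^c}f_x\,\mathrm d\lambda-\int_S f_y\,\mathrm d\lambda=\P(X\in S)-\P(Y\in S)\le d_P.\qedhere
\end{equation}
\end{proof}

\subsection{Validity and Maximality of $\BPC$}

To recognize Algorithm~\ref{alg:pc} as an instance of \eqref{eq:rule}, we place equal proposals below the graph of $m$ and unequal ones above it. This gives Proposition~1 of \citet{OWJ2020}, together with the additional bound \eqref{eq:gap}.

\begin{prop}\label{prop:main}
For every proposal coupling $\bar Q$, Algorithm~\ref{alg:pc} returns a coupling of $P(x,\cdot)$ and $P(y,\cdot)$, and
\begin{equation}\label{eq:gap}
\P(X\ne Y)-d_P\ \le\ \P(x'\ne y')-d_Q .
\end{equation}
In particular, this coupling is maximal whenever $\bar Q$ is.
\end{prop}

\begin{proof}
Let $\xi=(x',H)$, where
\[
H=\begin{cases}U\,m(x')&\text{if }x'=y',\\[2pt] m(x')+U\,(q_x-m)(x')&\text{if }x'\ne y',\end{cases}
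\]
and define $\eta=(y',K)$ in the same way from $V$ and $q_y$. In either case $H$ is uniform on an interval whose length is the density of $x'$ on that event. So $\xi$ has density one below the graph of $m$, and density one between the graphs of $m$ and $q_x$. That is, $\xi$ is uniform on $G_x$, and likewise $\eta$ is uniform on $G_y$.

The tests $U\le b_x(x')$ in Step~2 and $U\le c_x(x')$ in Step~3 both say that $H\le f_x(x')$, and similarly for $y'$. Thus $(X,Y)$ is given by \eqref{eq:rule} and has the required marginals. Since $U=V$ in Step~2, we have $\xi=\eta$ exactly when $x'=y'$, and Lemma~\ref{lem:gap} gives \eqref{eq:gap}. If $\bar Q$ is maximal, its right side is zero.
\end{proof}

The original proof evaluates $d_P$ and $d_Q$ exactly, identifies $m$ for maximal $\bar Q$, recombines the residual densities to recover the marginals, and computes the density of the meeting point. Here only the easy bound on each distance is used, the marginals come from the definition of $P$, and neither $m$ nor the meeting density is evaluated. Two ingredients are shared with that proof: the existence of $m$, which is needed to state the algorithm, and the test set $S$. The choice of $H$ is a form of the randomized probability integral transform \citep{Ruschendorf2009}.

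To run Algorithm~\ref{alg:pc} one does need the value of $m$. For maximal $\bar Q$, the bound $d_Q\le|G_x\setminus G_y|$ gives $\int m\,\mathrm d\lambda=1-d_Q\ge\int q_x\wedge q_y\,\mathrm d\lambda$, so $m=q_x\wedge q_y$ almost everywhere. The acceptance step then uses only evaluations of $q$ and $a$.

\section{Examples}
\label{sec:examples}

\subsection{Independent Residuals}

The standard rejection sampler for maximally coupled proposals \citep{Johnson1998,Jacob2020} already generates uniform points of $G_x$ and $G_y$, and then discards their heights. Algorithm~\ref{alg:keep} keeps the heights and uses them to accept or reject.

\begin{algorithm}[ht]
\caption{Draw a maximally coupled pair $(X,Y)$ by keeping the heights}\label{alg:keep}
\begin{enumerate}
\item Draw $x'\sim Q(x,\cdot)$ and $U\sim\Unif$, and set $H=Uq_x(x')$
\item If $H\le q_y(x')$, set $(y',K)=(x',H)$
\item Else draw $y'\sim Q(y,\cdot)$ and $V\sim\Unif$, and set $K=Vq_y(y')$, until $K>q_x(y')$
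\item Accept $x'$ if $H\le f_x(x')$ and $y'$ if $K\le f_y(y')$, and return $(X,Y)$
\end{enumerate}
\end{algorithm}

Step~2 gives $\eta=(y',K)$ density one on $G_x\cap G_y$. Step~3 is entered with probability $|G_x\setminus G_y|=|G_y\setminus G_x|$ and returns a uniform point of $G_y\setminus G_x$. Hence $\eta$ is uniform on $G_y$. With $A=\{q_x>q_y\}$ we have
\[
\P(\xi\ne\eta)=|G_x\setminus G_y|=Q(x,A)-Q(y,A)\le d_Q,
\]
so $(X,Y)$ is maximal by Lemma~\ref{lem:gap}. A reader who wants just one implementable maximal coupling can therefore dispense with $m$, $b$, and $c$ altogether.

\subsection{Reflection Residuals}

Suppose that $\lambda$ is Lebesgue measure on $\R^d$, that $q_w(z)$ is a function of $\lVert z-w\rVert$ alone, and that $x\neq y$. Let $T$ be the reflection that exchanges $x$ and $y$, as in the proposal coupling of \citet{BouRabee2020}. The map $(z,h)\mapsto(Tz,h)$ preserves area and exchanges $G_x$ and $G_y$, so it carries $G_x\setminus G_y$ onto $G_y\setminus G_x$. Step~3 of Algorithm~\ref{alg:keep} can then be replaced by $(y',K)=(Tx',H)$. The result is a maximal coupling of the transitions that uses one proposal draw, one uniform variable, and no loop.

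\section{Discussion}
\label{sec:discussion}

The two acceptance probabilities of $\BPC$ describe a single test, $H\le f_x(x')$, conditioned on whether $H$ lies below or above $m(x')$. This description does not depend on maximality. \citet{OWJ2020} ask about running $\BPC$ with sub-maximal proposal couplings, which can have a less variable running time \citep{GerberLee2020}. Inequality \eqref{eq:gap} bounds the price in one-step meeting probability: proposals within $\varepsilon$ of maximal give transitions within $\varepsilon$ of maximal. The bound is sharp, since it is an equality when $a\equiv1$. It does not by itself control meeting times, which also depend on how the chains move when they fail to meet.

The proof of Proposition~\ref{prop:main} uses non-atomicity only in \eqref{eq:test}, where it is enough that $Q(x,\{y\})=Q(y,\{x\})=0$. Some such condition is necessary. If $x$ and $y$ always propose each other and $a\equiv1/2$, then $d_P=0$, yet with $U=V$ the chains never meet.

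\begin{thebibliography}{99}

\bibitem[Biswas et~al.(2019)]{Biswas2019}
Biswas, N., Jacob, P.~E., and Vanetti, P. (2019). Estimating convergence of Markov chains with $L$-lag couplings. \emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Bou-Rabee et~al.(2020)]{BouRabee2020}
Bou-Rabee, N., Eberle, A., and Zimmer, R. (2020). Coupling and convergence for Hamiltonian Monte Carlo. \emph{Annals of Applied Probability}, 30(3):1209--1250.

\bibitem[Devroye(1986)]{Devroye1986}
Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.

\bibitem[Gerber and Lee(2020)]{GerberLee2020}
Gerber, M. and Lee, A. (2020). Discussion on the paper by Jacob, O'Leary, and Atchad\'e. \emph{Journal of the Royal Statistical Society, Series B}, 82(3).

\bibitem[Jacob et~al.(2020)]{Jacob2020}
Jacob, P.~E., O'Leary, J., and Atchad\'e, Y.~F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{Journal of the Royal Statistical Society, Series B}, 82(3):543--600.

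\bibitem[Johnson(1998)]{Johnson1998}
Johnson, V.~E. (1998). A coupling-regeneration scheme for diagnosing convergence in Markov chain Monte Carlo algorithms. \emph{Journal of the American Statistical Association}, 93(441):238--248.

\bibitem[Neal(2003)]{Neal2003}
Neal, R.~M. (2003). Slice sampling. \emph{Annals of Statistics}, 31(3):705--767.

\bibitem[O'Leary and Wang(2021)]{OW2021}
O'Leary, J. and Wang, G. (2021). Metropolis--Hastings transition kernel couplings. arXiv:2102.00366.

\bibitem[O'Leary et~al.(2020)]{OWJ2020}
O'Leary, J., Wang, G., and Jacob, P.~E. (2020). Maximal couplings of the Metropolis--Hastings algorithm. arXiv:2010.08573, whose numbering we follow. Published as Wang, O'Leary, and Jacob (2021), \emph{AISTATS}, PMLR 130:1225--1233.

\bibitem[Phan et~al.(2026)]{Phan2026}
Phan, B., Flamich, G., Khisti, A., and Asoodeh, S. (2026). Multi-marginal couplings for Metropolis--Hastings. arXiv:2605.12807.

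\bibitem[R\"uschendorf(2009)]{Ruschendorf2009}
R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139(11):3921--3927.

\bibitem[Wilson(2000)]{Wilson2000}
Wilson, D.~B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In \emph{Monte Carlo Methods}, Fields Institute Communications 26. American Mathematical Society.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Validity and maximality of $\BPMI$ and $\BPMR$}

This appendix is not needed for Proposition~\ref{prop:main}. It proves Propositions~2 and~3 of \citet{OWJ2020} in one argument.

Let $T$ be a measurable involution of $\calX$ that preserves $\lambda$, and put
\[
g=f_x\wedge f_y,\qquad \rho(z)=(f_y-g)(z)\wedge(f_x-g)(Tz).
\]
When $T$ is the identity, $\rho=0$ and Algorithm~\ref{alg:full} is their $\BPMI$. When $T$ is the reflection of $\R^d$ that exchanges $x$ and $y$, it is their $\BPMR$, with the successive tests for $Y=X$ and $Y=TX$ merged into one step.

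\begin{algorithm}[ht]
\caption{Draw $(X,Y)$ from $\BPMI((x,y),\cdot)$ or $\BPMR((x,y),\cdot)$}\label{alg:full}
\begin{enumerate}
\item Draw $X\sim P(x,\cdot)$
\item If $X\ne x$, set $Y=X$ with probability $g(X)/f_x(X)$, set $Y=TX$ with probability $\rho(TX)/f_x(X)$, and leave $Y$ unset with the remaining probability
\item While $Y$ is unset
\begin{enumerate}
\item Draw $z\sim P(y,\cdot)$
\item If $z=y$, set $Y=y$. Else set $Y=z$ with probability $(f_y-g-\rho)(z)/f_y(z)$
\end{enumerate}
\item Return $(X,Y)$
\end{enumerate}
\end{algorithm}

\begin{prop}
Algorithm~\ref{alg:full} returns a maximal coupling of $P(x,\cdot)$ and $P(y,\cdot)$. If $T$ is the identity and $d_P>0$, then $X$ and $Y$ are independent given $X\ne Y$.
\end{prop}

\begin{proof}
Directly above $C=F_x\cap F_y$ lie the bands
\[
R_x=\{(z,h):0<h-g(z)\le\rho(Tz)\}\subset F_x,\qquad
R_y=\{(z,h):0<h-g(z)\le\rho(z)\}\subset F_y.
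\]
The map $\Phi(z,h)=(Tz,\,h-g(z)+g(Tz))$ preserves area and carries $R_x$ onto $R_y$. Draw $\xi$ uniformly from $G_x$. Set $\eta=\xi$ if $\xi\in C$ and $\eta=\Phi(\xi)$ if $\xi\in R_x$. Otherwise draw independent uniform points of $G_y$, and let $\eta$ be the first one outside $C\cup R_y$.

The probabilities of these three cases are the areas of $C$, of $R_y$, and of the rest of $G_y$, and in each case $\eta$ is uniform on the corresponding piece. So $\eta$ is uniform on $G_y$, and \eqref{eq:rule} gives a coupling $(X,Y)$. This pair has the law produced by Algorithm~\ref{alg:full}. Indeed, the height of an accepted proposal $z$ is uniform on $(0,f_x(z)]$ or $(0,f_y(z)]$, and the probabilities in Steps~2 and~3 are the fractions of these intervals that lie in $C$, in $R_x$, and outside $C\cup R_y$.

If $x=y$, then $C=F_x=F_y$, and the chains either move together or both stay put. If $x\ne y$, then \eqref{eq:test} and the coupling inequality give
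\[
d_P\le\P(X\ne Y)\le\P(\xi\notin C)\le d_P.
\]
Hence the coupling is maximal, and $\{X\ne Y\}=\{\xi\notin C\}$ almost surely. When $T$ is the identity, $R_x$ is empty, so $\xi$ and $\eta$ are independent given this event.
\end{proof}

\end{document}
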